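# A Short Convergence Proof for Variance-Reduced Learning by Networked Agents under Random Reshuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diffusion-AVRG algorithm of Yuan, Ying, Liu and Sayed [1] lets networked agents minimize an empirical risk exactly without storing a table of gradients. Its linear convergence was established there through seven lemmas and five coupled error sequences. In this work, we prove the theorem with two short lemmas and two scalar sequences. The key observation is that one discounted sum controls both the disagreement among the agents and the error caused by outdated gradients. The proof is deterministic and has explicit constants. It also yields a step-size range that is free of the condition number, and it covers unevenly distributed data. In addition, we show that the rate in [1] requires the strong convexity condition used in its proof, rather than the weaker one printed in its assumption, and we determine the correct rate under the latter.

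**Index Terms:** diffusion strategy, variance reduction, random reshuffling, linear convergence, AVRG.

## I. Introduction and Motivation

This work revisits the convergence analysis of diffusion-AVRG [1], a method for learning from data dispersed over a network. At each iteration, every node processes one local sample and exchanges one vector with its neighbors. A constant step-size nevertheless takes all nodes to the exact minimizer.

Two effects separate the method from gradient descent. The nodes evaluate gradients at different points, and they reuse gradients that are up to two epochs old. Tracking these effects separately leads to a long analysis. However, both amount to evaluating a gradient at some distance from the current network average. We bound all such distances by one scalar and obtain the theorem from a two-dimensional recursion.

### A. Problem Formulation

Consider a connected, undirected network of $K\ge2$ nodes. Node $k$ holds the samples $\{x_{k,n}\}_{n=1}^{\bar N}$, and $N=K\bar N$. The goal is to compute

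$$
w^\star=\arg\min_{w\in\mathbb R^M}J(w),\qquad J(w)=\frac1K\sum_{k=1}^KJ_k(w),\qquad J_k(w)=\frac1{\bar N}\sum_{n=1}^{\bar N}Q(w;x_{k,n}).\tag{1}
$$

**Assumption 1.** Each loss is twice differentiable with a $\delta$-Lipschitz gradient, and for some $m>0$,

$$
\nabla^2J(w)\ge mI_M\quad\text{for all }w.\tag{2}
$$

Note that $m\le\delta$. In [1] the losses are also convex, and the proof works with the condition

$$
\nabla^2J_{k_o}(w)\ge\nu I_M\quad\text{for some node }k_o.\tag{3}
$$

This gives (2) with $m=\nu/K$. The assumption printed in [1] asks only that

$$
\nabla^2Q(w;x_{k_o,n_o})\ge\nu I_M\quad\text{for some sample }x_{k_o,n_o},\tag{4}
$$

which gives (2) with $m=\nu/N$. The passage from (4) to (3) in [1, App. E] omits a factor $1/\bar N$. We treat both conditions.

### B. Related Work

Diffusion-AVRG combines the amortized variance-reduced gradient (AVRG) of [2] with exact diffusion [3]. The only proof of its linear convergence known to us is the original one. That proof imports an optimality condition and a non-orthogonal eigen-decomposition from [3]. It then couples five mean-square quantities across consecutive epochs.

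Later works have refined each component. On the network side, Li, Shi and Yan [4] analyze an equivalent recursion with a weighted norm on the dual variable. Alghunaim and Yuan [5] shift the dual variable by the local gradients at the network average. We use both devices in Lemma 1. Huang, Zhou and Pu [6] study exact diffusion under reshuffling but without variance reduction, so their constant step-size guarantee is for a neighborhood of $w^\star$.

For a single agent, improved rates under reshuffling appear in [7], [8]. Medyakov et al. [9] allow step-sizes of order $1/(\delta N)$ for a recursion of the AVRG type, and our Theorem 2 is a network counterpart of their result. Bounding the error of outdated gradients by the length of the recent path is standard for incremental aggregated gradient methods [10]. Zhu, Heath and Mitra [11] give a short analysis of such methods by placing a weighted window of past steps in the energy function. These single-agent results do not account for disagreement among nodes.

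Dominating stable auxiliary dynamics by one exponentially filtered scalar is a known technique in robust adaptive control; see Jiang and Praly [12]. Exponential weights also underlie the small-gain analysis of decentralized methods in [13].

### C. Contribution

This paper makes two contributions. First, we give a short, self-contained proof of Theorem 1 of [1] under condition (3), with the stated step-size range and rate. The new step is to let the single sequence (17) dominate the present disagreement, the past disagreements, and the drift of the average. The proof then needs no epoch-level recursions, inner-difference recursions, optimal dual variable, or expectations. It is contained entirely in Appendix A.

Second, we draw further consequences from the same two lemmas. They give a wider step-size range, settle the rate under condition (4), and cover unbalanced data, for which [1] provides an algorithm but no theorem. The proof of Theorem 1 does not depend on these additions.

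**Notation.** For a network vector $z=\mathrm{col}\{z_1,\dots,z_K\}\in\mathbb R^{KM}$, we write $\bar z=\frac1K\sum_kz_k$ and use the normalized norm $\|z\|^2=\frac1K\sum_k\|z_k\|^2$ and its inner product. A vector $w\in\mathbb R^M$ is identified with $\mathrm{col}\{w,\dots,w\}$, which has the same norm. The maps $z\mapsto\bar z$ and $\mathcal Pz=z-\bar z$ are then complementary orthogonal projections.

## II. Two Components of the Algorithm

We recall Algorithm 3 of [1], written with one iteration counter $i=0,1,2,\dots$ that runs across epochs.

### A. Exact Diffusion

Let $A$ be the nonnegative, symmetric, doubly stochastic combination matrix, and let $\lambda\in[-1,1)$ be its second largest eigenvalue. Put $\bar A=(I_K+A)/2=[\bar a_{\ell k}]$. Starting from an arbitrary $w_{k,0}=\psi_{k,0}$, node $k$ runs

$$
\begin{aligned}
\psi_{k,i+1}&=w_{k,i}-\mu\widehat{\nabla J}_{k,i},&&\text{(adaptation)}\\
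\phi_{k,i+1}&=\psi_{k,i+1}+w_{k,i}-\psi_{k,i},&&\text{(correction)}\\
w_{k,i+1}&=\textstyle\sum_\ell\bar a_{\ell k}\,\phi_{\ell,i+1},&&\text{(combination)}
\end{aligned}\tag{5}
$$

where $\mu>0$ is the step-size.

### B. Amortized Variance-Reduced Gradient

Iteration $i$ belongs to epoch $t=\lfloor i/\bar N\rfloor$. In every epoch, each node visits its samples once, in the order given by a permutation. Let $Q_{k,i}$ be the loss that node $k$ visits at iteration $i$. The gradient estimate is

$$
\widehat{\nabla J}_{k,i}=\nabla Q_{k,i}(w_{k,i})-\nabla Q_{k,i}(w_{k,t\bar N})+\frac1{\bar N}\sum_{j=(t-1)\bar N}^{t\bar N-1}\nabla Q_{k,j}(w_{k,j}).\tag{6}
$$

In epoch $0$, the last two terms are set to zero. As in [1], we write $w_{k,0}^t=w_{k,t\bar N}$ for the iterate at the start of epoch $t$.

## III. Convergence for Balanced Data Distributions

Let $\bar w_i=\frac1K\sum_kw_{k,i}$, and define

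$$
\tau=4\max\Big\{\bar N,\frac1{1-\lambda}\Big\},\qquad D=\sum_{k=1}^K\|w_{k,0}-w^\star\|^2+16Kr^2,\tag{7}
$$

where $r>0$ is any number such that $\|\nabla Q(\bar w_0;x_{k,n})\|\le\delta r$ for all $k,n$. For example, if every loss has a minimizer in a ball centered at $\bar w_0$, then $r$ can be the radius of that ball.

**Theorem 1 (Linear Convergence).** *Let Assumption 1 hold and let*

$$
\mu\le\frac{m}{80\,\delta^2\tau}.\tag{8}
$$

*Then, for every choice of the permutations and every $i\ge0$,*

$$
\sum_{k=1}^K\|w_{k,i}-w^\star\|^2\le D\Big(1-\frac{\mu m}2\Big)^i.\tag{9}
$$

*In particular, let $m=\nu/K$, and set $C=1/(640K)$, $a=1/K$, $b=1$. If*

$$
\mu\le C\,\frac{\nu(1-\lambda)}{\delta^2\bar N},\tag{10}
$$

*then under random reshuffling, for every node $k$ and every $t\ge0$,*

$$
\mathbb E\|w_{k,0}^{t+1}-w^\star\|^2\le D\rho^t,\qquad\rho=\frac{1-\frac{\bar N}8a\mu\nu}{1-8b\mu^3\delta^4\bar N^3/\nu}<1.\tag{11}
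$$

Statement (10)–(11) is Theorem 1 of [1]. The value of $a$ is the same as there. The constant $C$ in [1, App. K] is at most $1/(6144K)$, so (10) includes every step-size admitted there. We in fact obtain the factor $1-\bar Na\mu\nu/4$ per epoch, which is smaller than the numerator of $\rho$. The value of $b$ therefore plays no role.

The constant $D$ involves only the initial error and the radius $r$. Some length of this kind is unavoidable. When $w_{k,0}=w^\star=0$, replacing each loss $Q(w)$ by $c^2Q(w/c)$ multiplies all iterates by $c$ and leaves $\bar N,\nu,\delta$ unchanged. In [1], this dependence enters $D$ through the errors of the first two epochs.

Appendix A contains the complete proof. Its outline is as follows.

**Sketch of the Proof.** The average $\bar w_i$ performs gradient descent on $J$, perturbed by a gradient noise $s_i$. We let $p_i$ accumulate the noise and the steps of the average, with discount factor $1-1/\tau$. The network forgets at least this fast, while two epochs of discounting cost at most a factor of two. Hence all network iterates from the last $2\bar N$ steps lie within $2p_i$ of $\bar w_i$ (Lemma 1). The estimate (6) would be exact if all its arguments were $\bar w_i$, so $\|s_i\|\le6\delta p_i$ (Lemma 2). It follows that $\|\bar w_i-w^\star\|^2+p_i^2$ contracts at every iteration. ∎

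## IV. Larger Step-Sizes and Weaker Strong Convexity

Measuring progress by the risk instead of the distance removes the factor $m/\delta$ from (8), at the cost of a larger prefactor.

**Theorem 2 (Wider Step-Size Range).** *Let Assumption 1 hold and let*

$$
\mu\le\frac1{40\,\delta\tau}.\tag{12}
$$

*Then, for every choice of the permutations and every $i\ge0$,*

$$
\sum_{k=1}^K\|w_{k,i}-w^\star\|^2\le\frac{2\delta}m\,D\Big(1-\frac{\mu m}2\Big)^i.\tag{13}
$$

**Proof.** See Appendix B. ∎

Since $\nu\le\delta$, condition (10) implies (12). Taking $m=\nu/N$ shows that, under the printed condition (4), the algorithm still converges linearly over the whole range (10). The factor per epoch is at most $1-\mu\nu/(4K)$. Compared with (11), a factor $\bar N$ is missing from the rate. The next result shows that it cannot be recovered.

**Proposition 1 (Sharpness).** *On any network, let $M=1$, let one loss be $w^2/2$, and let all other losses be zero. Then (4) holds with $\nu=\delta=1$. If all nodes start at $1$ and $\mu\le1/(100\tau)$, then for every choice of the permutations,*

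$$
\frac1K\sum_{k=1}^K|w_{k,0}^t-w^\star|^2\ge\frac14\Big(1-\frac{4\mu}K\Big)^t.\tag{14}
$$

**Proof.** See Appendix C. ∎

Given any positive $C,a,b$ independent of $\bar N$, choose $\bar N>32/(aK)$. For small $\mu$ we have $\rho=1-\bar Na\mu/8+O(\mu^3)<1-4\mu/K$, so no finite $D$ satisfies (11) in this example. The rate (11) is thus false under (4) alone, and it must be read with condition (3).

## V. Convergence for Unbalanced Data Distributions

Suppose now that node $k$ holds $N_k$ samples. Then $N=\sum_kN_k$ and $J=\sum_kq_kJ_k$, where $q_k=N_k/N$ and $J_k$ is the local sample average. In Algorithm 4 of [1], node $k$ forms (6) with its own epoch length $N_k$ and uses the step-size $\mu q_k$ in (5).

**Corollary 1 (Unbalanced Data).** *For this algorithm, under Assumption 1, (8) implies (9) and (12) implies (13), provided that $\bar N$ is replaced by $\max_kN_k$ and $m$ by $m/K$.*

**Proof.** See Appendix D. ∎

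## VI. Conclusion

This paper analyzed diffusion-AVRG as gradient descent with a perturbation controlled by one discounted sum. The resulting proof of linear convergence is short and uses only that every sample is visited once per epoch. It therefore applies to cyclic sampling as well as to random reshuffling. The proximal variant of [1] is not covered, since its average does not follow a plain gradient recursion.

## Appendix A. Proof of Theorem 1

Fix any choice of the permutations. Subsections A–C use only the step-size condition $\mu\delta\tau\le1/40$, which follows from (8) because $m\le\delta$.

### A. Extended Network Recursion

Stack the local variables into network vectors $\mathcal W_i$, $\psi_i$, $\phi_i$ and $\widehat{\nabla\mathcal J}_i$, and put $\bar{\mathcal A}=\bar A\otimes I_M$. The maps

$$
\nabla\mathcal Q_i(\mathcal W)=\mathrm{col}\{\nabla Q_{k,i}(w_k)\}_{k=1}^K,\qquad\nabla\mathcal J(\mathcal W)=\mathrm{col}\{\nabla J_k(w_k)\}_{k=1}^K
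$$

are $\delta$-Lipschitz, and their values at $\bar w_0$ have norm at most $\delta r$. Define the gradient noise and the dual variable by

$$
s_i=\widehat{\nabla\mathcal J}_i-\nabla\mathcal J(\bar w_i),\qquad y_i=\psi_i-\mathcal W_i.
$$

The correction step reads $\psi_{i+1}=\phi_{i+1}+y_i$, so (5) becomes

$$
\begin{aligned}
\phi_{i+1}&=\mathcal W_i-\mu\nabla\mathcal J(\bar w_i)-\mu s_i-y_i,\\
\mathcal W_{i+1}&=\bar{\mathcal A}\phi_{i+1},\\
y_{i+1}&=y_i+(I-\bar{\mathcal A})\phi_{i+1}.
\end{aligned}\tag{15}
$$

Since $y_0=0$ and $\bar{\mathcal A}$ preserves averages, every $y_i$ has zero average. Therefore

$$
\bar w_{i+1}=\bar w_i-\mu\nabla J(\bar w_i)-\mu\bar s_i.\tag{16}
$$

With $\theta=1-1/\tau$, define the positive scalars $p_i$ by

$$
\boxed{\;p_0^2=\|\mathcal W_0-\bar w_0\|^2+16r^2,\qquad p_{i+1}=\theta p_i+\mu\|s_i\|+\|\bar w_{i+1}-\bar w_i\|.\;}\tag{17}
$$

The choice of $\tau$ in (7) and Bernoulli's inequality give

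$$
\theta^2\ge1-\frac2\tau\ge\frac{1+\lambda}2,\qquad\theta^{2\bar N}\ge1-\frac{2\bar N}\tau\ge\frac12.\tag{18}
$$

### B. Error Dynamics

**Lemma 1 (Distance to the Average).** *For every $i\ge0$ and every $j\ge0$ with $i-2\bar N\le j\le i$,*

$$
\|\mathcal W_i-\bar w_i\|\le p_i,\qquad\|\mathcal W_j-\bar w_i\|\le2p_i.
$$

**Proof.** On the subspace of vectors with zero average, $\bar{\mathcal A}$ is symmetric with eigenvalues $\beta\in[0,(1+\lambda)/2]$. For $u,v$ in this subspace, define a seminorm and a linear map by

$$
\|(u,v)\|_*^2=\|u\|^2+\langle v,\bar{\mathcal A}(I-\bar{\mathcal A})^{-1}v\rangle,\qquad
\mathcal T(u,v)=\big(\bar{\mathcal A}(u-v),\,(I-\bar{\mathcal A})u+\bar{\mathcal A}v\big).
$$

Sum the scalar identity

$$
\beta^2(u-v)^2+\frac\beta{1-\beta}\big((1-\beta)u+\beta v\big)^2=\beta\Big(u^2+\frac\beta{1-\beta}v^2\Big)
$$

over the coordinates in an orthonormal eigenbasis. Since $\beta\le\theta^2$ by (18), this gives the first inequality below. The second follows from $\beta/(1-\beta)\le2/(1-\lambda)\le\tau^2$:

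$$
\|\mathcal T(u,v)\|_*\le\theta\|(u,v)\|_*,\qquad\|(0,v)\|_*\le\tau\|v\|.\tag{19}
$$

Let $u_i=\mathcal W_i-\bar w_i$ and $v_i=y_i+\mu\mathcal P\nabla\mathcal J(\bar w_i)$. Then $\mathcal P\phi_{i+1}=u_i-\mu\mathcal Ps_i-v_i$, so (15) gives

$$
(u_{i+1},v_{i+1})=\mathcal T(u_i-\mu\mathcal Ps_i,\,v_i)+\big(0,\ \mu\mathcal P[\nabla\mathcal J(\bar w_{i+1})-\nabla\mathcal J(\bar w_i)]\big).
$$

By (19) and $\mu\delta\tau\le1$,

$$
\|(u_{i+1},v_{i+1})\|_*\le\theta\|(u_i,v_i)\|_*+\mu\|s_i\|+\|\bar w_{i+1}-\bar w_i\|.
$$

Moreover, $\|(u_0,v_0)\|_*^2\le\|u_0\|^2+(\tau\mu\delta r)^2\le p_0^2$. Comparison with (17) gives $\|u_i\|\le\|(u_i,v_i)\|_*\le p_i$ for all $i$, which is the first claim.

For the second claim, iterating (17) from $j$ to $i$ yields

$$
p_i\ge\theta^{\,i-j}\Big(p_j+\sum_{\ell=j}^{i-1}\|\bar w_{\ell+1}-\bar w_\ell\|\Big)\ge\frac12\|\mathcal W_j-\bar w_i\|,
$$

where the last step uses (18), the first claim and the triangle inequality. ∎

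### C. Useful Inequalities

**Lemma 2 (Gradient Noise).** *For every $i\ge0$, it holds that $\|s_i\|\le6\delta p_i$.*

**Proof.** In an epoch $t\ge1$, the estimate (6) reads

$$
\widehat{\nabla\mathcal J}_i=\nabla\mathcal Q_i(\mathcal W_i)-\nabla\mathcal Q_i(\mathcal W_{t\bar N})+\frac1{\bar N}\sum_{j=(t-1)\bar N}^{t\bar N-1}\nabla\mathcal Q_j(\mathcal W_j).
$$

Replace every argument by $\bar w_i$. The first two terms then cancel. The third becomes $\nabla\mathcal J(\bar w_i)$, because epoch $t-1$ visits each sample once. By Lemma 1, the replacement changes the three terms by at most $\delta p_i$, $2\delta p_i$ and $2\delta p_i$. Hence $\|s_i\|\le5\delta p_i$.

In epoch $0$, we have $s_i=\nabla\mathcal Q_i(\mathcal W_i)-\nabla\mathcal J(\bar w_i)$. Comparing both terms with their values at $\bar w_0$ gives

$$
\|s_i\|\le2\delta r+\delta\|\mathcal W_i-\bar w_i\|+2\delta\|\bar w_0-\bar w_i\|.
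$$

Here $2r\le p_0/2\le\theta^ip_0\le p_i$, and $\|\bar w_0-\bar w_i\|\le\|\mathcal W_0-\bar w_i\|\le2p_i$. Hence $\|s_i\|\le6\delta p_i$. ∎

By (16) and (17), $p_{i+1}\le\theta p_i+2\mu\|s_i\|+\mu\|\nabla J(\bar w_i)\|$. Since $12\mu\delta\le1/(2\tau)$, Lemma 2 gives

$$
p_{i+1}\le\Big(1-\frac1{2\tau}\Big)p_i+\mu\|\nabla J(\bar w_i)\|.\tag{20}
$$

Next let $e_i=\|\bar w_i-w^\star\|$. The map $w\mapsto w-\mu\nabla J(w)$ fixes $w^\star$, and its Jacobian has norm at most $1-\mu m$. Thus (16) and Lemma 2 give

$$
e_{i+1}\le(1-\mu m)e_i+6\mu\delta p_i.\tag{21}
$$

### D. Linear Convergence

Square (20) and (21) using Jensen's inequality in the form

$$
((1-\epsilon)x+y)^2\le(1-\epsilon)x^2+y^2/\epsilon,\qquad0<\epsilon<1.\tag{22}
$$

Adding the results and using $\|\nabla J(\bar w_i)\|\le\delta e_i$, we obtain

$$
e_{i+1}^2+p_{i+1}^2\le\big(1-\mu m+2\tau\mu^2\delta^2\big)e_i^2+\Big(1-\frac1{2\tau}+\frac{36\mu\delta^2}m\Big)p_i^2.
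$$

By (8), $2\tau\mu^2\delta^2\le\mu m/40$ and $1/(2\tau)\ge40\mu\delta^2/m$. As $m\le\delta$, both coefficients are at most $1-\mu m/2$. Lemma 1 now gives

$$
\|\mathcal W_i-w^\star\|^2=e_i^2+\|\mathcal W_i-\bar w_i\|^2\le e_i^2+p_i^2\le\Big(1-\frac{\mu m}2\Big)^i(e_0^2+p_0^2).
$$

Since $e_0^2+p_0^2=D/K$, this proves (9).

It remains to put the result in the form (11). Let $m=\nu/K$. Because $1-\lambda\le2$, we have $\tau\le8\bar N/(1-\lambda)$, so (10) implies (8). Condition (10) also gives $\mu\delta^2\bar N/\nu\le2C$. Therefore

$$
8b\mu^3\delta^4\bar N^3/\nu\le32C^2\bar N\mu\nu<\bar Na\mu\nu/8<1,
$$

which shows that $1-\bar N\mu m/8\le\rho<1$. Finally, $\exp(-x)\le1-x/2$ on $[0,1]$, so

$$
(1-\mu m/2)^{\bar N}\le1-\bar N\mu m/4\le\rho.
$$

Setting $i=(t+1)\bar N$ in (9) and taking expectations proves (11). ∎

## Appendix B. Proof of Theorem 2

Let $f_i=J(\bar w_i)-J(w^\star)$ and $h_i=\nabla J(\bar w_i)$. Smoothness, (16) and $\mu\delta\le1$ give

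$$
f_{i+1}\le f_i-\mu\langle h_i,h_i+\bar s_i\rangle+\frac\mu2\|h_i+\bar s_i\|^2=f_i-\frac\mu2\|h_i\|^2+\frac\mu2\|\bar s_i\|^2.
$$

Apply Lemma 2, and add $\delta$ times the square of (20), bounded through (22):

$$
f_{i+1}+\delta p_{i+1}^2\le f_i-\Big(\frac\mu2-2\tau\mu^2\delta\Big)\|h_i\|^2+\Big(1-\frac1{2\tau}+18\mu\delta\Big)\delta p_i^2.
$$

By (12), the first parenthesis is at least $\mu/4$ and the second is at most $1-2\mu\delta$. Strong convexity gives $\|h_i\|^2\ge2mf_i$. Hence $f_i+\delta p_i^2$ contracts by the factor $1-\mu m/2$. The bounds

$$
f_0+\delta p_0^2\le\frac{\delta D}K,\qquad f_i+\delta p_i^2\ge\frac m2(e_i^2+p_i^2)\ge\frac m2\|\mathcal W_i-w^\star\|^2
$$

then yield (13). ∎

## Appendix C. Proof of Proposition 1

Here $J(w)=mw^2/2$ with $m=1/N$. We take $r=1$, so that $e_0=1$ and $p_0=4$. From (16), Lemma 2, (20) and $1/(2\tau)\ge50\mu$,

$$
e_{i+1}\ge(1-\mu m)e_i-6\mu p_i,\qquad p_{i+1}\le(1-50\mu)p_i+\mu me_i.
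$$

It follows that

$$
e_{i+1}-\frac{p_{i+1}}8\ge\Big(1-\frac98\mu m\Big)e_i-(1-2\mu)\frac{p_i}8\ge(1-2\mu m)\Big(e_i-\frac{p_i}8\Big).
$$

Thus $e_i\ge\frac12(1-2\mu m)^i$. The left side of (14) is at least $e_{t\bar N}^2$, and Bernoulli's inequality gives $(1-2\mu m)^{2\bar N}\ge1-4\mu/K$. ∎

## Appendix D. Proof of Corollary 1

Multiply the $k$-th blocks of $\widehat{\nabla\mathcal J}_i$ and $\nabla\mathcal J$ by $q_k\le1$. Recursion (15) is unchanged, and (16) holds with $J/K$ in place of $J$. The Hessian of $J/K$ lies between $(m/K)I_M$ and $\delta I_M$. Lemma 1 holds with the same proof and gives, at each node,

$$
\|w_{k,i}-\bar w_i\|\le\sqrt K\,p_i,\qquad\|w_{k,j}-\bar w_i\|\le2\sqrt K\,p_i
$$

for $\max\{0,i-2N_k\}\le j\le i$. Apply the argument of Lemma 2 to node $k$ alone, with its own epochs. It bounds the $k$-th block of $s_i$ by $6\sqrt K\,q_k\delta p_i$. Hence

$$
\|s_i\|^2\le36\delta^2p_i^2\sum_{k=1}^Kq_k^2\le36\delta^2p_i^2.
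$$

Both lemmas therefore hold, and the derivations of (9) and (13) apply to $J/K$. ∎
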